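\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hi}{\mathcal H}
\newcommand{\sd}{\mathsf s}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Exact step-size regions for nonlinear three-operator splitting algorithms with momentum}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
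We study the three nonlinear splitting algorithms with momentum proposed by Qin, Gibali, Zhang and Tang for the sum of a maximally monotone, a monotone Lipschitz and a cocoercive operator. Our main result is an explicit necessary and sufficient step-size condition for the weak convergence of the outer reflected forward-backward algorithm. It covers arbitrary nonlinear, iteration-dependent kernels, and it enlarges the known range even for the algorithm without momentum. For the semi-reflected-forward-backward algorithm we enlarge the known range for all kernels, and we find the exact range for fixed affine kernels and for kernels close to the metric. For the semi-forward-reflected-backward algorithm we show that the known condition is necessary. In all these ranges, an error bound suffices for $R$-linear convergence.
\end{abstract}

\noindent{\bf Keywords:} Monotone inclusion; Outer reflected forward-backward splitting; Nonlinear kernel; Momentum; Sharp step size.

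\noindent{\bf AMS Subject Classification:} 47H05, 65K15, 90C25

\section{Introduction}

Constrained convex programs and saddle point problems often lead to a sum of monotone operators with different regularity. A splitting algorithm treats each of them separately, and its step size is limited by those that it evaluates explicitly. This paper determines such limits for the following problem.

\medskip
\noindent{\bf Problem.} On a real Hilbert space $\Hi$, let $A$ be maximally monotone, $B$ monotone and $\mu$-Lipschitz, and $C$ $\beta^{-1}$-cocoercive. Assuming that $Z=\zer(A+B+C)$ is nonempty, find $x\in\Hi$ with
\begin{equation}\label{ABC}
0\in Ax+Bx+Cx .
\end{equation}

Three classical methods solve \eqref{ABC} with one evaluation of $B$, $C$ and $J_{\gamma A}=(\Id+\gamma A)^{-1}$ per iteration. The semi-forward-reflected-backward splitting (SFRBS) algorithm of Malitsky and Tam \cite{MT},
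\[
x_{k+1}=J_{\gamma A}(x_k-2\gamma Bx_k+\gamma Bx_{k-1}-\gamma Cx_k),
\]
converges for $\gamma<2/(4\mu+\beta)$. Building on \cite{Mal}, Cevher and V\~u \cite{CV} proposed the semi-reflected-forward-backward splitting (SRFBS) algorithm
\[
x_{k+1}=J_{\gamma A}(x_k-\gamma B(2x_k-x_{k-1})-\gamma Cx_k).
\]
For $C=0$, Shehu \cite{Shehu} showed with planar rotations that both methods can fail once $\gamma\ge1/(2\mu)$. The outer reflected forward-backward splitting (ORFBS) algorithm of Yu, Zong and Tang \cite{Yu} is
\[
x_{k+1}=J_{\gamma A}(x_k-\gamma Bx_k-\gamma Cx_k)-\gamma(Bx_k-Bx_{k-1}).
\]
For $C=0$ it is the shadow Douglas--Rachford method of Csetnek, Malitsky and Tam \cite{CMT}, which converges for $\gamma<1/(3\mu)$. For $C\ne0$, the largest range that we know of is due to Rold\'an \cite{Roldan}:
\begin{equation}\label{roldan}
2\gamma\mu+\gamma\beta+\gamma^3\mu^2\beta<\tfrac23 .
\end{equation}

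The resolvent can be replaced by a warped resolvent with a nonlinear kernel $M_k$ \cite{Bui,Gis}. Morin, Banert and Giselsson \cite{Morin} compensate for the difference between $\gamma M_k$ and a fixed metric $S$ by a momentum term. Qin, Gibali, Zhang and Tang \cite{QGZT} applied this idea to the three methods above. Starting from $x_{-1},x_0,u_0\in\Hi$, their algorithms compute
\begin{equation}\label{scheme}
\begin{aligned}
w_k&=(M_k+A)^{-1}(M_kx_k-f_k-Cx_k+\gamma^{-1}u_k),\\
u_{k+1}&=(\gamma M_k-S)w_k-(\gamma M_k-S)x_k,
\end{aligned}
\end{equation}
where
\[
\begin{array}{lll}
\text{SFRBS:}& f_k=2Bx_k-Bx_{k-1},& x_{k+1}=w_k,\\
\text{SRFBS:}& f_k=B(2x_k-x_{k-1}),& x_{k+1}=w_k,\\
\text{ORFBS:}& f_k=Bx_k,& x_{k+1}=w_k-\gamma S^{-1}(Bx_k-Bx_{k-1}).
\end{array}
\]
Let $L$ bound the Lipschitz constants of the maps $\gamma M_k-S$, and write throughout
\[
m=\gamma\mu,\qquad c=\gamma\beta/2 .
\]
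The weak convergence theorems of \cite{QGZT} require $2L+2m+c<1$ for SFRBS and $4L+(1+\sqrt2)m+5c<1$ for SRFBS. For ORFBS they require a system of inequalities in four auxiliary parameters, which turns out to have no solution (Remark \ref{rem3}).

Our contributions are the following.
\begin{itemize}
\item[(i)] We find the exact convergence region of nonlinear ORFBS in all three parameters $(m,c,L)$ (Theorem \ref{thm3}). It is described by the positivity of one elementary function on $[\pi/3,\pi/2]$, and it contains the set where $m<1/3$ and $2L+3m+(1-m)c<1$. This is the main result.
\item[(ii)] We enlarge the region of nonlinear SRFBS. For instance, $\frac{10}3L+2m+c<1$ suffices. The exact condition is $2L+2m+c<1$ if $L\le m/100$ or if the kernel is fixed and affine (Theorem \ref{thm2}). A nonlinear example shows that this condition is not sufficient in general (Proposition \ref{prop2}).
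\item[(iii)] We show that the condition of \cite{QGZT} for nonlinear SFRBS is necessary (Theorem \ref{thm1}). For all three algorithms we prove $R$-linear convergence under an error bound instead of strong monotonicity (Theorem \ref{thm4}).
\end{itemize}

Our proofs combine monotonicity inequalities between nearby iterates and test the resulting quadratic form one frequency at a time. This technique, and the homotopy used with it, come from the theory of multipliers and integral quadratic constraints \cite{ZF,MR}; see \cite{LRP,ZBLG} for its use on first-order methods. The main work here is to construct multipliers that lose nothing.

Section 2 collects preliminaries. Section 3 proves a convergence criterion and applies it to the three algorithms. Section 4 compares the step sizes numerically, and Section 5 concludes.

\section{Preliminaries}

We write $\rightharpoonup$ for weak convergence and regard $\mathbb C$ as a real Hilbert space with $\ip{v}{v'}=\re(\bar vv')$. Let $S$ be bounded, linear, self-adjoint and strongly monotone, and put $\ip xy_S=\ip{Sx}y$.

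\begin{definition}
An operator $T:\Hi\to\Hi$ is \emph{$\mu$-Lipschitz w.r.t.\ $S$} if $\|Tx-Ty\|_{S^{-1}}\le\mu\|x-y\|_S$ for all $x,y$. It is \emph{$\beta^{-1}$-cocoercive w.r.t.\ $S$} if $\|Tx-Ty\|_{S^{-1}}^2\le\beta\ip{Tx-Ty}{x-y}$ for all $x,y$. We allow $\beta=0$, which means that $T$ is constant.
\end{definition}

\begin{lemma}[\cite{Morin}]\label{three}
If $C$ is $(2c)^{-1}$-cocoercive w.r.t.\ $\Id$, then
\[
2\ip{Cx-Cy}{v}\ge-c\|v-(x-y)\|^2\qquad\text{for all }x,y,v\in\Hi .
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 1]{CMT}}]\label{demi}
Let $T_1,T_2$ be maximally monotone, $v_n\in T_1w_n$ and $b_n\in T_2w_n$. If $w_n\rightharpoonup x$, $b_n\rightharpoonup b$ and $v_n+b_n\to0$, then $b\in T_2x$ and $-b\in T_1x$.
\end{lemma}

\begin{lemma}[Opial, see \cite{BC}]\label{opial}
Let $Z'\subset\Hi$ be nonempty. If $\|z_k-z\|$ converges for each $z\in Z'$ and all weak sequential cluster points of $\{z_k\}$ lie in $Z'$, then $\{z_k\}$ converges weakly to a point of $Z'$.
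\end{lemma}

\section{Main algorithms and convergence analysis}

\begin{assumption}\label{ass}
Let $\gamma,\mu>0$, $\beta\ge0$ and $L\in[0,1)$.
\begin{itemize}
\item[(i)] $A$ is maximally monotone and $Z\neq\emptyset$.
\item[(ii)] $B:\Hi\to\Hi$ is monotone and $\mu$-Lipschitz w.r.t.\ $S$.
\item[(iii)] $C:\Hi\to\Hi$ is $\beta^{-1}$-cocoercive w.r.t.\ $S$.
\item[(iv)] For every $k$, the map $\gamma M_k-S:\Hi\to\Hi$ is $L$-Lipschitz w.r.t.\ $S$.
\end{itemize}
\end{assumption}

We call an algorithm \emph{convergent at $(m,c,L)$} if $\{x_k\}$ converges weakly to a point of $Z$ for every $\Hi$, all data satisfying Assumption \ref{ass} with these constants, and all $x_{-1},x_0,u_0$.

\medskip
\noindent{\bf Normalization.} Use $\ip\cdot\cdot_S$ as the inner product, and replace $A,B,C,u_k$ by $\gamma S^{-1}A$, $\gamma S^{-1}B$, $\gamma S^{-1}C$, $S^{-1}u_k$. This reduces \eqref{scheme} to the case $S=\Id$, $\gamma=1$, $M_k=\Id+D_k$, where $D_k$ is $L$-Lipschitz, $B$ is $m$-Lipschitz and $C$ is $(2c)^{-1}$-cocoercive. Given $x^*\in Z$, we translate it to $0$ and subtract constants from the operators so that
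\[
0\in A0,\qquad B0=C0=D_k0=0 .
\]
This only translates the iterates. Since $A+D_k+L\Id$ is maximally monotone, $(\Id+D_k+A)^{-1}$ is everywhere defined and $(1-L)^{-1}$-Lipschitz. The first line of \eqref{scheme} becomes
\begin{equation}\label{ak}
a_k:=x_k-w_k+u_k-u_{k+1}-f_k-Cx_k\in Aw_k .
\end{equation}

\noindent{\bf Notation.} Put $\nabla v_k=v_k-v_{k-1}$ and $\sd v_k=2v_k-v_{k-1}-v_{k+1}$. A polynomial $\lambda(s)$ acts on sequences as $\lambda(\sd)$, and we write $\lambda v_k$ for the result. We always use
\[
\zeta=e^{i\theta},\qquad s=2-2\cos\theta\in[0,4],
\]
so that $\sd\zeta^k=s\zeta^k$. Let $y_k=2x_k-x_{k-1}$. Set $b_k=By_k$ for SRFBS and $b_k=Bx_k$ otherwise. Set $z_k=x_k+b_{k-1}$ for ORFBS, as in \cite{CMT}, and $z_k=x_k$ otherwise. Finally, let
\[
d_k=\nabla x_k,\qquad\delta_k=\nabla b_k,\qquad\omega_k^2=\sum_{|j|\le10}\|d_{k+j}\|^2\quad(k\ge10).
\]
The letter $K$ denotes constants that depend only on $(m,c,L)$. For real sequences we write $t_k\lesssim t_k'$ if
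\[
t_k\le t'_k+R_k-R_{k+1}\quad\text{with}\quad|R_k|\le K\omega_k(\|x_k\|+\omega_k)\qquad(k\ge10),
\]
and $t_k\simeq t'_k$ if the first relation is an equality.

At indices within $6$ of $k$, the sequences $x,y,z,w,a,b,Cx$ are bounded by $K(\|x_k\|+\omega_k)$. Their differences, as well as $u$ and $w-x$, are bounded by $K\omega_k$. Hence, up to $\simeq$, we may shift the index of an inner product that has a factor of the second kind. In particular,
\begin{equation}\label{parts}
\ip{v'_k}{\sd v_k}\simeq\ip{\nabla v'_k}{\nabla v_k}
\end{equation}
for any two of these sequences. Call a polynomial $\alpha$ \emph{admissible} if it is a nonnegative combination of $1$, $4-s$ and $(3-s)^2$. If the pairs $(v_k,v_k')$ lie in the graph of a monotone operator and $\alpha$ is admissible, then
\begin{equation}\label{adm}
\ip{\nabla v'_k}{\alpha\nabla v_k}\gtrsim0 .
\end{equation}
Indeed, for the three generators the left side is $\simeq\ip{v'_k-v'_{k-j}}{v_k-v_{k-j}}$ with $j=1,2,3$.

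A \emph{form} $Q_k$ is a fixed real linear combination of inner products of the vectors $d_{k+j}$ and $\delta_{k+j}$ with $|j|\le3$. Its \emph{symbol} $\widehat Q(\theta,b)$ is its value on the sequences $d_k=\zeta^k$, $\delta_k=b\zeta^k$, where $b\in\mathbb C$.

\begin{proposition}\label{crit}
Fix one of the three algorithms. Suppose that there are $\sigma>0$ and a form $Q_k$ with $\inf_{\theta,b}\widehat Q>0$ such that
\begin{equation}\label{energy}
\sigma(\|z_{k+1}\|^2-\|z_k\|^2)+Q_k\lesssim0
\end{equation}
for all normalized data with constants $(m,c,L)$ and all initial points. Then the algorithm is convergent at $(m,c,L)$, and
\begin{equation}\label{tail}
\sum_{k\ge n}\omega_k^2\le K\big(\dist(x_n,Z)^2+\omega_n^2\big)\qquad(n\ge10).
\end{equation}
The same statement holds within the class of fixed affine kernels $M_k\equiv M$.
\end{proposition}

\begin{proof}
\emph{Step 1: a summed estimate.} Let $\varepsilon=\inf\widehat Q$. For finitely supported sequences $d,\delta$, Parseval's identity, applied to each coordinate, gives $\sum_kQ_k\ge\varepsilon\sum_k\|d_k\|^2$. Applying this to the actual sequences cut off outside $[n,N]$, we get
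\[
\sum_{k=n}^{N-1}Q_k\ge\varepsilon\sum_{k=n}^N\|d_k\|^2-K(\omega_n^2+\omega_N^2).
\]
Monotonicity gives $\|x+Bx\|\ge\|x\|$, so $\|z_N\|\ge\|x_N\|-K\omega_N$. Summing \eqref{energy} and using Young's inequality yields
\begin{equation}\label{sum}
\|x_N\|^2+\sum_{k=n}^N\omega_k^2\le K_1(\|x_n\|^2+\omega_n^2+\omega_N^2)\qquad(10\le n\le N).
\end{equation}

\emph{Step 2: a dichotomy.} Let $\xi_k=(x_k,x_{k-1},u_k)$ and $\Sigma_N=\sum_{k=10}^N\omega_k^2$. The map $\xi_k\mapsto\xi_{k+1}$ is $K$-Lipschitz and fixes $0$.

If $\Sigma_N$ is bounded, then $\omega_N\to0$. Letting $N\to\infty$ in \eqref{sum} gives \eqref{tail}, because $x^*\in Z$ was arbitrary. Using \eqref{tail} to bound $\omega_N$ in \eqref{sum}, we also get $\|\xi_N\|\le K_2\|\xi_0\|$ for all $N$.

If $\Sigma_N\to\infty$, then \eqref{sum} gives $\Sigma_N\le2K_1\omega_N^2=2K_1(\Sigma_N-\Sigma_{N-1})$ for large $N$. Hence $\liminf\omega_N^2/\varrho^N>0$, where $\varrho=1+1/(2K_1)$.

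\emph{Step 3: the second case does not occur.} For $\tau\in[0,1]$, the data $(A,\tau B,\tau C,\tau D_k)$ belong to the same class. Call $\tau$ \emph{good} if $\Sigma_N$ is bounded for all data scaled in this way and all initial points. The value $0$ is good, since from $k=1$ on it gives the proximal point algorithm.

Fix $n_0$ with $(K_2+1)^2<\varrho^{n_0}$. Changing $\tau$ to $\tau'$ changes the image of a state $\xi$ under one step by at most $K|\tau-\tau'|\|\xi\|$. So there is $\tau_0>0$, depending only on $(m,c,L)$, such that $n_0$ steps from a common state $\xi$ give results at distance at most $\|\xi\|$ whenever $|\tau-\tau'|\le\tau_0$. If moreover $\tau$ is good, then Step 2, applied from time $n$, shows that every $\tau'$-orbit satisfies $\|\xi_{n+n_0}\|\le(K_2+1)\|\xi_n\|$ for all $n$. Thus $\omega_N^2=o(\varrho^N)$, and $\tau'$ is good. After finitely many such moves, $1$ is good.

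\emph{Step 4: weak convergence.} Now $\{x_k\}$ is bounded and $\sum|Q_k|<\infty$, and the remainders $R_k$ in \eqref{energy} tend to $0$. Hence $\|z_k\|$ converges. Undoing the translation, $\|z_k-z\|$ converges for every $z\in Z'$, where $Z'=(\Id+B)Z$ for ORFBS and $Z'=Z$ otherwise. By \eqref{ak},
\begin{equation}\label{res}
\Delta_k:=a_k+(B+C)w_k\in(A+B+C)w_k,\qquad\|\Delta_k\|+\|w_k-x_k\|\le K\omega_k .
\end{equation}
Lemma \ref{demi}, applied to $A+C$ and $B$, shows that every weak cluster point of $(x_k,Bx_k)$ has the form $(\bar x,B\bar x)$ with $\bar x\in Z$. By Lemma \ref{opial}, $\{z_k\}$ converges weakly. Since $\Id+B$ is injective, $\bar x$ is unique.
\end{proof}

\subsection{Nonlinear semi-forward-reflected-backward splitting algorithm with momentum}

\begin{algorithm}[Nonlinear SFRBS, normalized]\label{alg1}
\begin{align*}
x_{k+1}&=(\Id+D_k+A)^{-1}(x_k+D_kx_k-2Bx_k+Bx_{k-1}-Cx_k+u_k),\\
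u_{k+1}&=D_kx_{k+1}-D_kx_k .
\end{align*}
\end{algorithm}

The sufficiency in the next theorem is due to \cite[Theorem 3.1]{QGZT}. We rederive it briefly because we need \eqref{tail} later.

\begin{theorem}\label{thm1}
Algorithm \ref{alg1} is convergent at $(m,c,L)$ if and only if $2L+2m+c<1$.
\end{theorem}

\begin{proof}
Since $f_k=b_{k+1}-\delta_{k+1}+\delta_k$ and $\ip{b_{k+1}}{x_{k+1}}\ge0$, we have
\[
2\ip{u_{k+1}-u_k+f_k}{x_{k+1}}\gtrsim-2\ip{u_k-\delta_k}{d_{k+1}}\gtrsim-2(L+m)\|d_k\|^2 .
\]
Together with $\ip{a_k}{x_{k+1}}\ge0$ and Lemma \ref{three}, this gives \eqref{energy} with $\sigma=1$ and $Q_k=(1-2L-2m-c)\|d_k\|^2$. Proposition \ref{crit} proves sufficiency.

Now let $2L+2m+c\ge1$. On $\mathbb C$, take the multiplication operators
\begin{equation}\label{ex1}
A=(2L+2m+c-1)+i(m+c-1),\quad B=-im,\quad C=c(1-i),\quad D_k=iL .
\end{equation}
They satisfy Assumption \ref{ass}. Substitution in \eqref{ak} shows that $x_k=i^k$, $u_k=iLd_k$ is an orbit, and it does not converge.
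\end{proof}

\begin{remark}
For $L=c=0$ and $m=1/2$, \eqref{ex1} is the example of \cite{Shehu} up to conjugation.

We keep $\gamma$ constant because the variable-step version of \cite[Theorem 3.1]{QGZT} needs a further hypothesis. On $\mathbb C$, take $A=C=0$, $B=i$, $S=\Id$, $u_0=0$ and $M_k=\Id/\gamma_k$, where $\gamma_k$ alternates between $\gamma'$ and $1/2$. For small $\gamma'>0$ the condition of that theorem holds with $\mu=\beta=1$. But as $\gamma'\to0$, the spectral radius of the two-step map tends to $|1-i/2|>1$.
\end{remark}

\subsection{Nonlinear semi-reflected-forward-backward splitting algorithm with momentum}

\begin{algorithm}[Nonlinear SRFBS, normalized]\label{alg2}
\begin{align*}
x_{k+1}&=(\Id+D_k+A)^{-1}(x_k+D_kx_k-By_k-Cx_k+u_k),\\
u_{k+1}&=D_kx_{k+1}-D_kx_k .
\end{align*}
\end{algorithm}

\begin{lemma}\label{lem2}
Let $\epsilon\ge0$, $\rho,\ell>0$ and $\lambda=1+\epsilon s$, and let $\alpha$ be admissible. Then Algorithm \ref{alg2} satisfies \eqref{energy} with $\sigma=1$ and
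\[
\widehat Q=(1-c)\lambda-L(\rho+\lambda^2/\rho)-m\Theta,
\]
where
\[
\Theta=\ell(1+2s)+\frac1\ell\Big((1-\epsilon)^2+\epsilon s+\alpha\big(2+s-\epsilon(2+2s-s^2)\big)+\alpha^2(1+2s)\Big).
\]
For a fixed affine kernel, $\rho+\lambda^2/\rho$ may be replaced by $2\lambda$.
\end{lemma}

\begin{proof}
The monotonicity of $A$ and \eqref{parts} give $\ip{a_k}{\lambda x_{k+1}}\gtrsim0$. We estimate the four parts of $a_k$. Using Lemma \ref{three} twice in the second line,
\begin{align*}
2\ip{d_{k+1}}{\lambda x_{k+1}}&\simeq\|x_{k+1}\|^2-\|x_k\|^2+\ip{d_k}{\lambda d_k},\\
2\ip{Cx_k}{\lambda x_{k+1}}&\gtrsim-c\|d_{k+1}\|^2-c\epsilon\|\nabla d_{k+1}\|^2\simeq-c\ip{d_k}{\lambda d_k},\\
2\ip{u_{k+1}-u_k}{\lambda x_{k+1}}&\simeq-2\ip{u_k}{\lambda d_{k+1}}\ge-L\big(\rho\|d_k\|^2+\rho^{-1}\|\lambda d_{k+1}\|^2\big).
\end{align*}
Next, $\lambda x_{k+1}=y_k+\sd(\epsilon x_{k+1}-x_k)$. Put $v_k=\epsilon d_{k+1}-d_k-\alpha\nabla y_k$. By $\ip{b_k}{y_k}\ge0$, \eqref{parts} and \eqref{adm},
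\[
2\ip{b_k}{\lambda x_{k+1}}\gtrsim2\ip{\delta_k}{v_k}\ge-m\big(\ell\|\nabla y_k\|^2+\ell^{-1}\|v_k\|^2\big).
\]
The last bracket has the symbol $\ell|2-\bar\zeta|^2+\ell^{-1}|\epsilon\zeta-1-\alpha(2-\bar\zeta)|^2=\Theta$. Adding the four estimates proves the first claim.

For a fixed affine kernel we also have $\|\nabla u_k\|\le L\|\nabla d_k\|$. Then \eqref{parts} gives $-2\ip{u_k}{\lambda d_{k+1}}\gtrsim-2L\ip{d_k}{\lambda d_k}$.
\end{proof}

\begin{theorem}\label{thm2}
\leavevmode
\begin{itemize}
\item[\rm(i)] Algorithm \ref{alg2} is convergent at $(m,c,L)$ if, for some $\rho\in[1,3]$,
\begin{equation}\label{cond2}
\Big(\rho+\frac1\rho\Big)L+\frac32\Big(1+\frac3{\rho^2}\Big)m+c<1 .
\end{equation}
\item[\rm(ii)] If $L\le m/100$, it is convergent at $(m,c,L)$ if and only if $2L+2m+c<1$.
\item[\rm(iii)] Within the class of fixed affine kernels, the equivalence in {\rm(ii)} holds for every $L$.
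\end{itemize}
\end{theorem}

\begin{proof}
For linear $B$, Algorithms \ref{alg1} and \ref{alg2} coincide, so \eqref{ex1} proves the necessity in (ii) and (iii). For sufficiency we make the symbol of Lemma \ref{lem2} positive on $[0,4]$ and apply Proposition \ref{crit}.

(i) Take $\alpha=0$, $\epsilon=(\rho^2-1)/4\in[0,2]$ and $\ell=(1+\epsilon)/3$. Since $1\le\lambda\le\rho^2$, we have $\rho+\lambda^2/\rho\le(\rho+1/\rho)\lambda$. The affine function $\frac32(1+3/\rho^2)\lambda-\Theta$ vanishes at $s=4$, and its value at $s=0$ is
\[
\frac{4(2-\epsilon)(1+2\epsilon+10\epsilon^2)}{3(1+\epsilon)(1+4\epsilon)}\ge0 .
\]
Hence \eqref{cond2} implies $\widehat Q>0$.

(ii) Take $\epsilon=5/2$, $\rho=6$, $\ell=6/5$ and $\alpha=\frac1{40}(4-s)+\frac1{20}(3-s)^2$. Expansion gives
\[
\widehat Q=(1-2L-2m-c)\lambda+(s-2)^2\Big(\frac{23+662s-132s^2-8s^3}{1920}\,m-\frac{25}{24}L\Big).
\]
The cubic is concave on $[0,4]$, with end values $23$ and $47$. So the last bracket is nonnegative when $L\le m/100$.

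(iii) Take $\alpha=0$, $\epsilon=2$ and $\ell=1$. Then $\Theta=2\lambda$ and $\widehat Q=(1-2L-2m-c)\lambda$.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem 3.3]{QGZT} allows varying constants $L_k$. It implies $3L+(1+\sqrt2)m+5c<1$ for $L=\sup_kL_k$. For $\rho=\sqrt5$, \eqref{cond2} reads $\frac6{\sqrt5}L+\frac{12}5m+c<1$, and each of its three coefficients is smaller.
\end{remark}

Some restriction is needed in Theorem \ref{thm2}(ii).

\begin{proposition}\label{prop2}
Algorithm \ref{alg2} is not convergent at $(m,c,L)=(0.011,\,0,\,0.4885)$, although $2L+2m+c<1$.
\end{proposition}

\begin{proof}
On $\Hi=\mathbb C^2$ define
\[
\Lambda(v_1,v_2)=\chi_1(v_1)\chi_2(v_2)\re(\bar v_1v_2^2)+1.05|v_2|^2-K_0(|v_1|-1)_+^2 .
\]
Here $\chi_1,\chi_2$ are smooth, compactly supported and $[0,1]$-valued. We take $\chi_1=1$ for $|v_1|\le1.01$ and $\chi_1=0$ for $|v_1|\ge1.02$. We take $\chi_2=1$ for $|v_2|\le2$, and let it be such a slowly varying function of $\log|v_2|$ that the $v_2$-Hessian of the first term has norm at most $2.1$. Then $\Lambda$ is convex in $v_2$, with Hessian at most $4.2$.

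For large $K_0$, $\Lambda$ is concave in $v_1$. Indeed, the first term is linear in $v_1$ for $|v_1|\le1.01$, and outside this disc the Hessian of $(|v_1|-1)^2$ is uniformly positive. Therefore
\[
B=\tfrac1{400}(-\partial_{v_1},\partial_{v_2})\big[\Lambda(v_1/R,v_2)\big]
\]
is monotone, where $\partial$ denotes the real gradient. Its Lipschitz constant is at most $0.0105+O(1/R)$, which is below $m$ for large $R$. Also $B0=0$, and $B(Rv^2,v)=(-v^2/(400R),\,0.01025v)$ for $|v|=1$.

Let $\zeta=-e^{i/(12R)}$ and put
\[
x_k=\Big(\frac{R\zeta^{2k}}{2-\bar\zeta^2},\ \frac{\zeta^k}{2-\bar\zeta}\Big),\qquad u_k=\big(0.415\,d_{k+1}^{(1)},\ 0.4925\,d_{k+1}^{(2)}\big).
\]
Then $y_k=(R\zeta^{2k},\zeta^k)$. The moduli of the two components of $d_k$ do not depend on $k$, and they tend to $1/6$ and $2/3$ as $R\to\infty$. So $\|u_k\|^2/\|d_k\|^2$ tends to $(0.415^2+16\cdot0.4925^2)/17<L^2$. For large $R$ there are thus linear maps $D_k$ with $\|D_k\|\le L$ and $D_kd_{k+1}=u_{k+1}$.

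The vector $a_k=-(d_{k+1}+u_{k+1}-u_k+By_k)$ equals $Ax_{k+1}$ for a fixed complex diagonal matrix $A$. As $R\to\infty$,
\[
2\ip{a_k^{(1)}}{x_{k+1}^{(1)}}\to\frac1{200}-\frac{0.17}{36}>0,\qquad
2\ip{a_k^{(2)}}{x_{k+1}^{(2)}}\to\frac{0.0205}3-\frac{0.06}9>0 .
\]
Hence $A$ is maximally monotone for large $R$, and $\{x_k\}$ is a nonconvergent orbit.
\end{proof}

\subsection{Nonlinear outer reflected forward-backward splitting algorithm with momentum}

\begin{algorithm}[Nonlinear ORFBS, normalized]\label{alg3}
\begin{align*}
w_k&=(\Id+D_k+A)^{-1}(x_k+D_kx_k-Bx_k-Cx_k+u_k),\\
x_{k+1}&=w_k-Bx_k+Bx_{k-1},\qquad u_{k+1}=D_kw_k-D_kx_k .
\end{align*}
\end{algorithm}

For $\theta\in I=[\pi/3,\pi/2]$ and $s=2-2\cos\theta$, define
\begin{align*}
H&=1+3m^2-4m\sin\theta,& E&=\sqrt{1+m^2-2m\sin\theta},\\
Y&=\sqrt{1+m^2s-2m(s-1)\sin\theta},& G&=E^2-(1-Y)^2/s,
\end{align*}
and
\begin{equation}\label{Phi}
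\Phi(\theta)=H-cG-2LEY .
\end{equation}
We shall show that the sign of $\Phi$ decides convergence. For $b\in\mathbb C$ put $v=\bar\zeta b$ and $\eta=\zeta+(1-\bar\zeta)b$, so that $|\eta-1|^2=s|1+v|^2$. When $b=-im$, direct calculation gives
\begin{equation}\label{geo}
|1+v|=E,\quad|\eta|=Y,\quad2(Y-\re\eta)=sG,\quad2\re\big(\bar\eta(\eta-1+b)\big)=sH .
\end{equation}

\begin{lemma}\label{lem3}
Let $\sigma,p,q>0$ with $pq\ge L^2$, let $\epsilon,\ell\ge0$, and let $\psi$ be an affine polynomial such that $\epsilon+\psi$ is admissible. Put
\[
\lambda=\sigma+\epsilon s,\qquad g=c\epsilon/\sigma,\qquad T=q\lambda^2+g\lambda .
\]
Then Algorithm \ref{alg3} satisfies \eqref{energy} with a form whose symbol is
\begin{equation}\label{symb}
\widehat Q=\lambda(1+4\re v+3|v|^2)-2\psi\re b-(c\lambda+p)|1+v|^2-T|\eta|^2+c\epsilon+\ell(|v|^2-m^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $e_k=w_k-x_k$. Then $e_k=d_{k+1}+\delta_k=z_{k+1}-z_k$. The monotonicity of $A$ and \eqref{parts} give
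\[
2\ip{e_k+b_k+Cx_k+u_{k+1}-u_k}{\lambda w_k}\lesssim0 .
\]
We have $2(e_k+x_k+b_k)=z_k+z_{k+1}+e_k+2\delta_k$ and $\ip{e_k}{\sd(z_k+z_{k+1})}=\ip{e_k}{e_{k-1}-e_{k+1}}\simeq0$. Therefore
\begin{align*}
2\ip{e_k+b_k}{\lambda w_k}&\simeq2\ip{b_k}{\lambda x_k}+2\ip{e_k}{\lambda(e_k+x_k+b_k)}\\
&\simeq2\ip{b_k}{\lambda x_k}+\sigma(\|z_{k+1}\|^2-\|z_k\|^2)+\ip{e_k}{\lambda(e_k+2\delta_k)} .
\end{align*}
By \eqref{adm}, Lemma \ref{three} and $\|u_{k+1}\|\le L\|e_k\|$, respectively,
\begin{align*}
2\ip{b_k}{\lambda x_k}&\gtrsim2\epsilon\ip{\delta_k}{d_k}\gtrsim-2\ip{\delta_k}{\psi d_k},\\
2\ip{Cx_k}{\lambda w_k}&\ge-\frac c\sigma\|\lambda w_k-\sigma x_k\|^2=-\frac c\sigma\|\sigma e_k+\epsilon\,\sd w_k\|^2,\\
2\ip{u_{k+1}-u_k}{\lambda w_k}&\simeq-2\ip{u_{k+1}}{\lambda\nabla w_{k+1}}\ge-p\|e_k\|^2-q\|\lambda\nabla w_{k+1}\|^2 .
\end{align*}
Combining these estimates and adding $\ell(\|\delta_k\|^2-m^2\|d_k\|^2)\le0$, we obtain \eqref{energy}.

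If $d_k=\zeta^k$ and $\delta_k=b\zeta^k$, then $e_k=(1+v)\zeta^{k+1}$ and $\nabla w_k=\eta\zeta^k$. For $s\neq0$ we also have
\[
|\sigma e_k+\epsilon\,\sd w_k|^2=|\lambda\eta-\sigma|^2/s=\sigma\lambda|1+v|^2+\epsilon(\lambda|\eta|^2-\sigma).
\]
This gives \eqref{symb}, and the case $s=0$ follows by continuity.
\end{proof}

The parameters will be chosen at an angle where $\Phi$ touches zero. The next lemma describes this angle.

\begin{lemma}\label{lem4}
Let $0<m<1/3$, $c\ge0$ and $L>0$. Suppose that $\Phi\ge0$ on $I$ and that $\Phi(\theta_0)=0$ for some $\theta_0\in I$. Put $t=\cos\theta_0$, $h=\sin\theta_0$, $r=2-2t\in[1,2]$, $V=2+t-4t^2-mh$, and
\begin{equation}\label{par}
\sigma=Y(\theta_0),\quad\epsilon=\frac{1-\sigma}r,\quad p=\frac{L\sigma}{E(\theta_0)},\quad q=\frac{LE(\theta_0)}\sigma,\quad g=\frac{c\epsilon}\sigma .
\end{equation}
Then the following hold.
\begin{itemize}
\item[\rm(i)] $0<\epsilon\le\min\{m(r-1)/r,\ \frac35m(1-m)\}$. In particular $\epsilon\le m/2$, $\epsilon\le\frac2{15}$ and $\frac{11}{15}\le\sigma<1$.
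\item[\rm(ii)] $q\le p$ and $c+2p+g\le1$.
\item[\rm(iii)] $\Phi'(\theta_0)=0$, that is, $t(2-c-p)=(q+g)V-c\epsilon^2h/m$.
\end{itemize}
\end{lemma}

\begin{proof}
All functions are evaluated at $\theta_0$. We have $\sigma^2\ge1+m^2r-2m(r-1)$. The right side is at least $(1-m(r-1))^2$. It is also at least $(1-\frac35m(1-m)r)^2$: by convexity in $r$ it suffices to check $r=1$ and $r=2$, and the latter follows from $m(1-m)\le\frac29$. This proves the upper bounds for $\epsilon$.

Next, $\sigma^2-E^2=m^2(r-1)+4mth\ge0$, so $q\le p$. From $\sigma=|\eta|$ we get $|1-\sigma|\le m\sqrt r$, and hence $G-H\ge m(2h-3m)\ge m/2$. Also $H\ge(1-m)(1-3m)>0$ and $G\le E^2\le\sigma^2$. The equation $\Phi(\theta_0)=0$ reads $H=cG+2pE^2$, which yields
\begin{equation}\label{c2p}
c+2p\le\frac HG\le1-\frac m{2\sigma^2}.
\end{equation}
Since $H'=-4mt$, $(E^2)'=-2mt$ and $(Y^2)'=-2mV$, we have
\begin{equation}\label{der}
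\frac{\Phi'(\theta_0)}{2m}=(q+g)V-t(2-c-p)-\frac{c\epsilon^2h}m .
\end{equation}

Suppose that $\sigma\ge1$. Then $r-1\le mr/(2h)=mh/(1+t)\le1/3$. It follows that $t\ge1/3$ and $r-1\le\frac34mh$. Consequently
\[
0<V=\tfrac32+\tfrac32(r-1)-(r-1)^2-mh\le\tfrac32+\tfrac18mh .
\]
As $m\le h/2$, we have $E^2\le1-\frac32mh$, and so
\[
E^2V\le\tfrac32-\tfrac{17}8mh<\tfrac32-\tfrac32(r-1)=3t .
\]
Moreover $g\le0$ and $q\le pE^2$, and \eqref{c2p} gives $2-c-p\ge3p$. Thus $\Phi'(\theta_0)<0$ by \eqref{der}. Since $\theta_0<\pi/2$, this contradicts $\Phi\ge0$ on $I$.

Hence $\sigma<1$, which completes (i). Now $g\le m/(2\sigma^2)$, and \eqref{c2p} gives (ii).

Since $Y(\pi/3)>1$, we have $\theta_0\ne\pi/3$. If $\theta_0=\pi/2$, then $t=0$, $V>1$ and $c\epsilon^2/m\le g/2$. Then $\Phi'(\theta_0)>0$, which again contradicts $\Phi\ge0$. So $\theta_0$ is an interior minimizer, and (iii) follows from \eqref{der}.
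\end{proof}

\begin{lemma}\label{lem5}
In the setting of Lemma \ref{lem4}, there are $\ell\ge0$ and an affine $\psi$, with $\epsilon+\psi$ admissible, such that the symbol \eqref{symb} with the parameters \eqref{par} is nonnegative for all $\theta\in\mathbb R$ and $b\in\mathbb C$.
\end{lemma}

\begin{proof}
Note that $\lambda(r)=1$. Put $\kappa=(2-c)\lambda-p$ and $\ell'=\ell m^2-c\epsilon$. Then
\[
\widehat Q=P+2\re(\Gamma v)+X|v|^2,
\]
where
\[
P=(1-c)\lambda-p-\ell'-T,\quad X=(3-c)\lambda-p+\ell-sT,\quad\Gamma=\kappa-\psi\zeta-T(1-\bar\zeta).
\]
We shall show that the determinant $F=PX-|\Gamma|^2$, a polynomial in $s$, has a double zero at $r$ and is positive elsewhere on $[0,4]$.

\emph{Step 1: choice of $\ell$ and $\psi$.} Let
\[
T_0=T(r)=q+g,\qquad\kappa_0=\kappa(r)=2-c-p,\qquad\nu=\kappa_0-(r-1)T_0 .
\]
By Lemma \ref{lem4}(ii), $\kappa_0-T_0\ge1$, so $1\le\nu\le\kappa_0$. Choose $\ell$ so that $X(r)=\nu h/m$, that is,
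\begin{equation}\label{ell}
\ell=\nu(h/m-1)-1+T_0\ge h/m-2>0 .
\end{equation}
Set
\[
\psi(s)=\psi_0-\frac\epsilon3(s-r),\qquad\psi_0=\nu t-T_0 .
\]
By Lemma \ref{lem4}(iii), $\psi_0=T_0(1-2t^2-mh)-c\epsilon^2h/m$. Furthermore,
\[
\frac{c\epsilon^2h}m\le T_0\frac{r-1}r=T_0\Big(\frac12-\frac t{2-2t}\Big)\le T_0\Big(\frac12-2t^2\Big).
\]
Therefore
\begin{equation}\label{psi}
0\le\psi_0\le T_0(1-2t^2-mh).
\end{equation}
In particular, $\epsilon+\psi=\psi_0+\frac\epsilon3(r-1)+\frac\epsilon3(4-s)$ is admissible.

\emph{Step 2: the double zero.} By \eqref{geo} and $pq=L^2$, for $\theta\in I$ we have
\[
\widehat Q(\theta,-im)=\lambda\Phi-(\sqrt p\,E-\sqrt q\,\lambda Y)^2-\frac c{\sigma s}(\lambda Y-\sigma)^2 .
\]
This vanishes to second order at $\theta_0$, by \eqref{par} and Lemma \ref{lem4}(iii). Completing the square gives
\[
F=X\,\widehat Q(\theta,-im)-|\bar\Gamma\zeta-imX|^2 .
\]
Here $\bar\Gamma\zeta=(\kappa-(s-1)T)\zeta-\psi-T$, which equals $imX$ at $\theta_0$ by Step 1. Since $ds/d\theta\ne0$ at $\theta_0$, we conclude that $F(r)=F'(r)=0$.

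\emph{Step 3: the cofactor.} For a polynomial $f$ write
\[
[f]=\frac{f(s)-f(r)-f'(r)(s-r)}{(s-r)^2}.
\]
Then $F=(s-r)^2[F]$, and we have the product rule
\[
[f_1f_2]=f_1[f_2]+\frac{f_1-f_1(r)}{s-r}f_2'(r)+[f_1]f_2(r).
\]
When $F$ is expanded, the terms in $T^2$ cancel and we find
\[
F=(\text{affine in }s)-\lambda^2-\psi^2+(2-s)\kappa\psi-TU+\psi W,
\]
where $U=(3-c)\lambda-p+\ell-s(\lambda+\ell')$ and $W=s(s-3)T$. Put
\[
\phi=q(1+\lambda)+g,\qquad U_1=-U'(r)=1+\ell m^2-(3-r)\epsilon>0 .
\]
Since $T-T_0=\epsilon(s-r)\phi$ and $[T]=q\epsilon^2$, the product rule gives
\begin{equation}\label{cof}
\begin{aligned}
\frac{[F]}\epsilon={}&\frac{\kappa_0-W'(r)}3-\frac{10}9\epsilon-(2-c)\Big(\psi+\frac\epsilon3(2-r)\Big)\\
&+\phi U_1+T-q\epsilon U(r)+\frac\psi\epsilon[W].
\end{aligned}
\end{equation}

We need three estimates. First, $W'(r)=(2r-3)T_0-\epsilon(2q+g)r(3-r)\le T_0$. So the first term of \eqref{cof} is at least $1/3$.

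Second, on $[0,4]$ we have $\lambda\ge\sigma\ge\frac{11}{15}$, and hence
\begin{equation}\label{W}
\begin{aligned}
{}[W]&=T+(2r-3)\epsilon\phi-q\epsilon^2r(3-r)\\
&\ge q\big(\lambda^2-\tfrac2{15}(1+\lambda)-\tfrac1{25}\big)+g\big(\lambda-\tfrac2{15}\big)\ge0 .
\end{aligned}
\end{equation}

Third,
\[
\epsilon U(r)=\frac{\epsilon\nu h}m+(1-\sigma)(T_0+c\epsilon)-(1-\sigma)(1+\ell m^2).
\]
The first term is at most $\kappa_0/2=1-(c+p)/2$. The second is at most $(c+p)/2$, because $T_0+c\epsilon\le p+c$. Thus
\begin{equation}\label{U}
\epsilon U(r)\le\sigma-(1-\sigma)\ell m^2 .
\end{equation}

\emph{Step 4: positivity of the cofactor.} Fix $s\in[0,4]$, and suppose first that $\psi(s)\ge0$. Then the last term of \eqref{cof} is nonnegative, and $\psi+\frac\epsilon3(2-r)\le\psi_0+\frac23\epsilon$. Hence
\[
\frac{[F]}\epsilon\ge\Big(\frac13-\frac{22}9\epsilon\Big)+\big(\phi U_1+T-q\epsilon U(r)-2\psi_0\big).
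\]
The first bracket is positive because $\epsilon\le\frac2{15}$. In the second, insert \eqref{psi}, \eqref{U} and $\lambda\ge\sigma=1-r\epsilon$, and then use $\sigma^2\ge1-2r\epsilon$ and $1+\sigma\le2$. This bounds it from below by
\[
2q\,(2t^2+mh+\ell m^2-3\epsilon)+g\,(4t^2+2mh-3\epsilon).
\]
We have $t^2+mh\ge m$, and \eqref{ell} gives $\ell m^2\ge mh-2m^2$. So both parentheses are at least $2m(1-m)-3\epsilon$, which is positive by Lemma \ref{lem4}(i).

Suppose now that $\psi(s)<0$. Then $\psi\ge-\epsilon$ and $\psi+\frac\epsilon3(2-r)\le\frac\epsilon3$. By \eqref{cof}--\eqref{U},
\[
\frac{[F]}\epsilon\ge\frac13-\frac{16}9\epsilon+\phi\big(U_1-(2r-3)\epsilon\big)-q\sigma>0,
\]
since $U_1-(2r-3)\epsilon=\sigma+\ell m^2$ and $\phi\ge q$.

Thus $F>0$ on $[0,4]\setminus\{r\}$, so $X$ has no zero there. As $X(r)>0$, we have $X>0$ on $[0,4]$. Hence $\widehat Q\ge F/X\ge0$.
\end{proof}

\begin{theorem}\label{thm3}
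Algorithm \ref{alg3} is convergent at $(m,c,L)$ if and only if
\begin{equation}\label{cond3}
m<\tfrac13\qquad\text{and}\qquad\Phi(\theta)>0\quad\text{for all }\theta\in[\pi/3,\pi/2],
\end{equation}
where $\Phi$ is given by \eqref{Phi}. If \eqref{cond3} fails, there is a nonconvergent orbit in $\mathbb R^2$ with linear $A,B,C$ and a fixed linear kernel.
\end{theorem}

\begin{proof}
Assume \eqref{cond3}. Then
\[
L_*=\min_{\theta\in I}\frac{H-cG}{2EY}>L .
\]
Lemmas \ref{lem4} and \ref{lem5}, applied with $L_*$ in place of $L$, give parameters with $pq=L_*^2$ and $\widehat Q\ge0$. Choose $\vartheta\in(L/L_*,1)$ and replace $p,q$ by $\vartheta p,\vartheta q$, keeping the other parameters. Lemma \ref{lem3} applies to the new parameters, and the new symbol is at least
\[
(1-\vartheta)\big(p|1+v|^2+q\sigma^2|\eta|^2\big).
\]
This is bounded away from zero, since $1\le|\eta|+2|1+v|$. Proposition \ref{crit} gives convergence.

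Conversely, let $m\le1/3$ and $\Phi(\theta)\le0$ for some $\theta\in I$. On $\mathbb C$, take $B=-im$ and let $\eta=\zeta+(1-\bar\zeta)B$, so that $|\eta|=Y\ge E>0$. Choose $D\in\mathbb C$ with $|D|=L$ and
\[
\bar\eta(1-\bar\zeta)(\eta-1)D=-sLEY,
\]
which is possible by \eqref{geo}. Set $D_k=D$ and
\[
C=c\Big(1-\frac\eta Y\Big),\qquad A=-\frac{\eta-1+B+C+(1-\bar\zeta)(\eta-1)D}\eta .
\]
Then $|C|^2=2c\re C$, and \eqref{geo} gives $2Y^2\re A=-s\Phi(\theta)\ge0$. So Assumption \ref{ass} holds. By \eqref{ak}, the sequences
\[
x_k=\zeta^k,\qquad w_k=\eta\zeta^k,\qquad u_{k+1}=D(\eta-1)\zeta^k
\]
form an orbit, and it does not converge.

Finally, $\Phi(\pi/2)=0$ at $(m,c,L)=(1/3,0,0)$. The example for these constants satisfies Assumption \ref{ass} for every $m\ge1/3$ and all $c,L$.
\end{proof}

\begin{remark}\label{rem3}
We record a simpler condition and compare it with earlier work.
\begin{itemize}
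\item[(i)] Condition \eqref{cond3} holds whenever
\begin{equation}\label{simple}
m<\tfrac13\qquad\text{and}\qquad2L+3m+(1-m)c<1 .
\end{equation}
Indeed, $G\le E^2$, $Y\le E+m$ and $H=E^2-2m(\sin\theta-m)\ge E^2-2mE$. So $\Phi/E\ge(1-c-2L)E-2m(1+L)$. This is positive, because $E\ge1-m$ and \eqref{simple} says that $(1-c-2L)(1-m)>2m(1+L)$.

\item[(ii)] For $L=0$, Theorem \ref{thm3} gives the exact range of the classical ORFBS algorithm. Condition \eqref{roldan} reads $3m+3(1+m^2)c<1$, so already \eqref{simple} divides the coefficient of $c$ by more than three. For $L=c=0$ we recover the two-operator threshold $m<1/3$ of \cite{CMT}, for which we claim no novelty.

\item[(iii)] In the notation of \cite[Theorem 3.5]{QGZT}, its hypothesis (iii) gives
\[
1-(1+\varepsilon_6)m^2\le\varepsilon_7\mu(\varepsilon_5\mu+1)\le m(\varepsilon_5\mu+1).
\]
The last fraction in its hypothesis (i) then exceeds $1$, so these two hypotheses are incompatible. Even on its own, hypothesis (i) with $L_k\equiv L$ forces $2L+3m+c<1$, because $\gamma/\varepsilon_5+m(\varepsilon_5\mu+1)\ge3m$. This implies \eqref{simple}.
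\end{itemize}
\end{remark}

\subsection{Linear convergence}

We say that \eqref{ABC} has an \emph{error bound} if, for every bounded set $\Omega\subset\Hi$, there are $\kappa_1,\kappa_2>0$ such that
\[
\dist(x,Z)\le\kappa_1\|\Delta\|\quad\text{whenever }x\in\Omega,\ \Delta\in(A+B+C)x\text{ and }\|\Delta\|\le\kappa_2 .
\]
This holds if $A+B+C$ is strongly monotone. By Robinson's theorem \cite{Rob}, it also holds if $\Hi$ is finite-dimensional and the graph of $A+B+C$ is a finite union of polyhedra. The second case includes both families of quadratic programs tested in \cite{QGZT}.

\begin{theorem}\label{thm4}
Suppose that Assumption \ref{ass} holds and that \eqref{ABC} has an error bound. Under any of the sufficient conditions of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}, the sequence $\{x_k\}$ of the corresponding algorithm converges $R$-linearly to a point of $Z$.
\end{theorem}

\begin{proof}
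In each case Proposition \ref{crit} applies. By \eqref{res} and the error bound, $\dist(x_n,Z)=O(\omega_n)$. Put $\Sigma^n=\sum_{k\ge n}\omega_k^2$. Then \eqref{tail} gives $K'>1$ such that
\[
\Sigma^n\le K'\omega_n^2=K'(\Sigma^n-\Sigma^{n+1})
\]
for large $n$. Hence $\Sigma^n$ decays geometrically, and so does $\|d_n\|$. Therefore $\{x_k\}$ converges $R$-linearly to its weak limit.
\end{proof}

\section{Numerical comparison of the step sizes}

Table \ref{tab} lists the bounds on $\gamma$ that the formulas give for $\mu=1$, rounded to three decimals. These are evaluations of the conditions, not runs of the algorithms. The last column corresponds to the kernel $M=\Id/\gamma-A_2$ with a $1$-Lipschitz operator $A_2$, and uses $\rho=\sqrt5$ in \eqref{cond2}.

\begin{table}[ht]
\centering
\caption{Guaranteed step sizes for $\mu=1$.}\label{tab}
\begin{tabular}{llccc}
\hline
&&$\beta=1$, $L=0$&$\beta=10$, $L=0$&$\beta=1$, $L=\gamma$\\
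\hline
SRFBS&\cite[Theorem 3.3]{QGZT}&0.203&0.036&0.112\\
&Theorem \ref{thm2}&0.400&0.143&0.179\\
\hline
ORFBS&Condition \eqref{roldan}&0.219&0.055&not covered\\
&Condition \eqref{simple}&0.298&0.137&0.185\\
\hline
\end{tabular}
\end{table}

The exact region \eqref{cond3} is larger than \eqref{simple}. For $m=c=0.2$, condition \eqref{simple} allows $L<0.12$, while the exact threshold is $L_*\approx0.141$.

\section{Conclusions}

For a constant step size and a uniform bound on the kernels, we determined the exact convergence regions of the nonlinear ORFBS and SFRBS algorithms with momentum. For both, the worst case is a linear problem in the plane. For nonlinear SRFBS we enlarged the known region and found it exactly in two regimes. Its exact region for general kernels with $L>m/100$ remains open, and Proposition \ref{prop2} shows that it differs from that of SFRBS. On all the regions obtained, an error bound gives $R$-linear convergence.

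\end{document}
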